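# ON THE CONVERGENCE OF A LAVRENTIEV-TYPE REGULARIZATION FOR STATE-CONSTRAINED PARABOLIC BOUNDARY CONTROL: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the convergence theorem of Neitzel and Tröltzsch for the source term regularization of linear-quadratic parabolic boundary control problems with pure pointwise state constraints. Under their coupling of the two regularization parameters, the regularized optimal controls converge strongly in $L^2$ whenever the original problem is feasible. The proof consists of one energy inequality and an elementary lemma on minimizing sequences. It uses no Slater point, continuity of states, density argument, compactness of the solution operator, or spectral theory.

**Mathematics Subject Classification.** 49K20, 49N10, 49M05.

## 1. Introduction

This paper is concerned with the limit of vanishing regularization in state-constrained control of the heat equation. The Lavrentiev regularization of Meyer, Rösch and Tröltzsch [6] replaces a constraint on the state $y$ by one on $\lambda u+y$, in order to obtain Lagrange multipliers in $L^2$. For a boundary control $u$ this sum is not defined. Tröltzsch and Yousept [10] therefore proposed, for elliptic equations, to write $u=S^*v$, where $S$ is the control-to-state operator, and to constrain $\lambda v+y$. Neitzel and Tröltzsch [8] carried the method over to parabolic equations. Their main result, [8, Theorem 3.3], states that the regularized boundary controls converge strongly to the optimal control $\bar u$, provided that $\bar u$ has higher integrability, a Slater point exists, and the regularization parameters are suitably coupled.

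The difficulty is to approximate $\bar u$ by controls that are feasible for the regularized problems and whose regularization cost tends to zero. In [8], following [10], $\bar u$ is approximated from the range of $S^*$, the error in the states is estimated in the maximum norm, and a multiple of the Slater point is added to restore feasibility. Two successive limits are then taken. Tröltzsch and Yousept [11] extended their elliptic result to a higher dimensional case by means of the spectral theorem for compact normal operators. Neitzel [7] later adapted the method to purely time-dependent controls with additional control bounds, which we do not consider.

Our aim is a proof that needs none of these tools. We choose $v$ such that $\lambda v+SS^*v$ *equals* the optimal state. This control is feasible by definition, and testing its defining equation with $v$ gives the only estimate on it that we need.

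The ingredients have well-known origins. The resulting control $S^*v$ is the classical Tikhonov approximation of $\bar u$, cf. Engl, Hanke and Neubauer [2, Chapter 5]. Lemma 2.1 below is an instance of well-posedness in the sense of Levitin and Polyak [4]. The bound on $\lambda_nv_n$ at the end of the main proof is taken from [8]. The closest earlier work is [11]. We know it from its abstract and from recollection, and have not compared with its full text. As we recall it, feasible controls are obtained there too by inverting $\lambda I+SS^*$. We therefore claim no priority for that idea or for avoiding a Slater point. Our contribution is the short argument, in which an elementary inequality takes the place of spectral theory and one lemma gives the convergence of both the comparison controls and the optimal ones.

Section 2 contains the complete proof of the main theorem. Section 3 is a supplement, in which the same lemma yields the convergence result of [8] for distributed control.

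We now state the problem. With $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$, the task is to minimize

$$
\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\nu2\|u\|_{L^2(\Sigma)}^2 \tag{1.1}
$$

subject to

$$
y_t-\Delta y=0\ \text{ in }Q,\qquad \partial_ny+\alpha y=\beta u\ \text{ on }\Sigma,\qquad y(\cdot,0)=0\ \text{ in }\Omega, \tag{1.2}
$$

and the state constraint

$$
y\in Y_{ad}:=\{w\in L^2(Q)\mid y_a\le w\le y_b\ \text{a.e. in }Q\}. \tag{1.3}
$$

**Assumption 1.1.** *The set $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded Lipschitz domain, $T,\nu>0$, $\alpha,\beta\in L^\infty(\Sigma)$, and $y_d,y_a,y_b\in L^2(Q)$. At least one control $u\in L^2(\Sigma)$ has its state in $Y_{ad}$.*

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of both $L^2(Q)$ and $L^2(\Sigma)$. The set $Y_{ad}$ is closed and convex, hence weakly closed.

Section 2 uses only the following fact about the heat equation, which is already needed to formulate the problem. We refer to Lions [5, Chapter III].

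**Theorem 1.2.** *Under Assumption 1.1, equation (1.2) has for every $u\in L^2(\Sigma)$ a unique weak solution $y\in L^2(0,T;H^1(\Omega))$ with $y_t\in L^2(0,T;H^1(\Omega)^*)$. The operator $S:L^2(\Sigma)\to L^2(Q)$, $u\mapsto y$, is linear and bounded.*

**Remark 1.3.** A control cost $\frac\nu2\|u-u_d\|^2$ with $u_d\in L^2(\Sigma)$ is included. As in [8], one takes $u-u_d$ as the new control and subtracts $Su_d$ from $y_d$, $y_a$ and $y_b$. This preserves Assumption 1.1.

## 2. Boundary control problems

### 2.1. The unregularized and the regularized problem

In terms of $S$, problem (1.1)–(1.3) reads

$$
\min\ f(u):=\frac12\|Su-y_d\|^2+\frac\nu2\|u\|^2\quad\text{subject to}\quad Su\in Y_{ad}. \tag{$PB$}
$$

For $\lambda>0$ and $\varepsilon=\varepsilon(\lambda)>0$, the regularized problem of [8] has the unknown $v\in L^2(Q)$:

$$
\min\ f(S^*v)+\frac\varepsilon2\|v\|^2\quad\text{subject to}\quad \lambda v+SS^*v\in Y_{ad}. \tag{$PB_\lambda$}
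$$

Since $(\lambda v+SS^*v,v)\ge\lambda\|v\|^2$, the operator $\lambda I+SS^*$ is invertible by the Lax–Milgram lemma. In particular, $(PB_\lambda)$ is feasible. In both problems, a continuous, strictly convex and coercive functional is minimized over a nonempty closed convex set. Each therefore has a unique solution. We denote the solution of $(PB)$ by $\bar u$.

### 2.2. Passage to the limit

We first show that controls which are almost feasible and almost optimal are close to $\bar u$.

**Lemma 2.1.** *Let $u_n\in L^2(\Sigma)$ and $r_n\in L^2(Q)$ satisfy*

$$
Su_n+r_n\in Y_{ad},\qquad \|r_n\|\to0,\qquad \limsup_{n\to\infty}f(u_n)\le f(\bar u).
$$

*Then $u_n\to\bar u$ strongly.*

*Proof.* The sequence is bounded because $\frac\nu2\|u_n\|^2\le f(u_n)$. Every subsequence thus has a further subsequence with a weak limit $u^*$. Along it, $Su_n+r_n\rightharpoonup Su^*$, so $Su^*\in Y_{ad}$. Since $f$ is quadratic,

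$$
\frac\nu2\|u_n-\bar u\|^2\le f(u_n)-f(\bar u)-f'(\bar u)(u_n-\bar u).
$$

Here $f'(\bar u)(u_n-\bar u)$ tends to $f'(\bar u)(u^*-\bar u)$, which is nonnegative because $\bar u$ minimizes $f$ over a convex set containing $u^*$. Hence $u_n\to\bar u$ along the further subsequence, and consequently along the whole sequence. $\square$

**Theorem 2.2.** *Let Assumption 1.1 hold, and let $\lambda_n,\varepsilon_n>0$ satisfy*

$$
\lambda_n\to0,\qquad \sup_n\frac{\varepsilon_n}{\lambda_n}<\infty,\qquad \frac{\lambda_n^2}{\varepsilon_n}\to0. \tag{2.1}
$$

*Let $v_n$ solve $(PB_{\lambda_n})$ with $\varepsilon=\varepsilon_n$. Then $S^*v_n\to\bar u$ strongly in $L^2(\Sigma)$.*

*Proof.* Put $\hat v_n:=(\lambda_nI+SS^*)^{-1}S\bar u$ and $\hat u_n:=S^*\hat v_n$. Then

$$
\lambda_n\hat v_n+S\hat u_n=S\bar u\in Y_{ad}, \tag{2.2}
$$

so $\hat v_n$ is feasible for $(PB_{\lambda_n})$. Testing (2.2) with $\hat v_n$ gives $\lambda_n\|\hat v_n\|^2+\|\hat u_n\|^2=(\bar u,\hat u_n)\le\frac12\|\bar u\|^2+\frac12\|\hat u_n\|^2$, that is,

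$$
2\lambda_n\|\hat v_n\|^2+\|\hat u_n\|^2\le\|\bar u\|^2. \tag{2.3}
$$

Thus $\|\lambda_n\hat v_n\|^2\le\lambda_n\|\bar u\|^2\to0$, and $S\hat u_n\to S\bar u$ by (2.2). Together with $\|\hat u_n\|\le\|\bar u\|$, this yields $\limsup f(\hat u_n)\le f(\bar u)$. Lemma 2.1 with $r_n=\lambda_n\hat v_n$ shows that $\hat u_n\to\bar u$. Now (2.3) forces $\lambda_n\|\hat v_n\|^2\to0$, and hence $\varepsilon_n\|\hat v_n\|^2\to0$ by (2.1).

Let $u_n:=S^*v_n$. Since $v_n$ is optimal and $\hat v_n$ is feasible,

$$
f(u_n)+\frac{\varepsilon_n}2\|v_n\|^2\le f(\hat u_n)+\frac{\varepsilon_n}2\|\hat v_n\|^2\longrightarrow f(\bar u).
$$

Both terms on the left are nonnegative, so $\limsup f(u_n)\le f(\bar u)$ and $\varepsilon_n\|v_n\|^2$ is bounded. By (2.1),

$$
\|\lambda_nv_n\|^2=\frac{\lambda_n^2}{\varepsilon_n}\,\varepsilon_n\|v_n\|^2\to0.
$$

As $Su_n+\lambda_nv_n\in Y_{ad}$, Lemma 2.1 with $r_n=\lambda_nv_n$ gives $u_n\to\bar u$. $\square$

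**Remark 2.3.** Theorem 2.2 contains [8, Theorem 3.3]. There the parameters are coupled by

$$
\varepsilon=c_0\lambda^{1+c_1},\qquad c_0>0,\quad 0\le c_1<1.
$$

For $\lambda_n\to0$, the quotient $\varepsilon_n/\lambda_n=c_0\lambda_n^{c_1}$ is bounded and $\lambda_n^2/\varepsilon_n=\lambda_n^{1-c_1}/c_0\to0$. Hence (2.1) holds in the whole range, including $c_1=0$. The further hypotheses of [8] are not needed. These are a $C^{1,1}$ boundary, continuous bounds compatible with the initial value, $\bar u\in L^s(\Sigma)$ for some $s>N+1$, and a Slater point.

**Remark 2.4.** The proof also avoids two delicate steps in [8]. The first is the density of the range of $S^*$ in $L^2(\Sigma)$. It requires $\beta\ne0$ a.e., since $S^*v$ vanishes wherever $\beta$ does. The second is an estimate of the maximum norm of a state by the $L^2(\Sigma)$-norm of its control. As the introduction of [8] notes, the solution operator is not bounded between these spaces, so that step calls for an approximation in $L^s(\Sigma)$.

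**Remark 2.5.** We have used only that $S$ is a bounded linear operator between real Hilbert spaces and that $Y_{ad}$ is a closed convex set meeting its range. Lemma 2.1 and Theorem 2.2 hold in this generality with the same proofs. In particular, they apply to feasible problems with one-sided state constraints or with linear elliptic state equations.

## 3. Distributed optimal control problems

Lemma 2.1 also gives the companion result [8, Theorem 2.8 and Remark 2.9]. Here we keep the Slater condition, and the shift towards the Slater point is that of Hintermüller, Tröltzsch and Yousept [3] and of [8].

In this section, let $\partial\Omega$ be of class $C^{1,1}$, let $\beta\in L^\infty(Q)$, and let $S:L^2(Q)\to L^2(Q)$ be the bounded solution operator of

$$
y_t-\Delta y=\beta u\ \text{ in }Q,\qquad \partial_ny+\alpha y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0\ \text{ in }\Omega.
$$

For $r>N/2+1$ and $r\ge2$, this operator is also bounded from $L^r(Q)$ to $L^\infty(Q)$, cf. Casas [1] or Raymond and Zidani [9]. With $f$ defined as before, problem $(PD)$ is to minimize $f(u)$ subject to $Su\in Y_{ad}$. In $(PD_\lambda)$, the constraint is $\lambda u+Su\in Y_{ad}$.

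**Assumption 3.1.** *Problem $(PD)$ is feasible, and its solution $\bar u$ lies in $L^r(Q)$ for some finite $r\ge2$ with $r>N/2+1$. There are $u_0\in L^\infty(Q)$ and $\delta>0$ with $y_a+\delta\le S(\bar u+u_0)\le y_b-\delta$ a.e. in $Q$.*

For $N=1$, the integrability requirement holds automatically with $r=2$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $0<\lambda_n\to0$. Then $(PD_{\lambda_n})$ has a unique solution $u_n$ for all large $n$, and $u_n\to\bar u$ strongly in $L^2(Q)$.*

*Proof.* Let $\tilde u_n$ be the truncation of $\bar u$ at the levels $\pm\lambda_n^{-1/2}$. Then $\tilde u_n\to\bar u$ in $L^r(Q)$ by dominated convergence, so

$$
t_n:=\frac1\delta\Big(\|S(\tilde u_n-\bar u)\|_{L^\infty(Q)}+\lambda_n^{1/2}+\lambda_n\|u_0\|_{L^\infty(Q)}\Big)\to0.
$$

Take $n$ so large that $t_n\le1$, and set $\hat u_n:=\tilde u_n+t_nu_0$. The function $\lambda_n\hat u_n+S\hat u_n$ differs by at most $t_n\delta$ from $(1-t_n)S\bar u+t_nS(\bar u+u_0)$, which lies between $y_a+t_n\delta$ and $y_b-t_n\delta$. Hence $\hat u_n$ is feasible for $(PD_{\lambda_n})$, and a unique solution $u_n$ exists as in Section 2.1.

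We have $f(u_n)\le f(\hat u_n)\to f(\bar u)$. In particular, $\{u_n\}$ is bounded and $\lambda_nu_n\to0$. By Remark 2.5, Lemma 2.1 applies with $r_n=\lambda_nu_n$ and gives the assertion. $\square$
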